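Claude

*Autonomous unpublished manuscript*

NOTE

# Quantifying the Antagonism in the Contrastive Divergence Bias Bound for Random Data

**The bound of Fischer and Igel on the bias of $k$-step contrastive divergence is a product of two factors. The first is small if the restricted Boltzmann machine (RBM) fits the data. The second deteriorates with $\Delta$, the largest energy change caused by flipping one unit. We determine how large $\Delta$ must be for the first factor to be small, given $\ell=m^{\alpha+o(1)}$ uniformly random patterns on $m$ visible units and any number of hidden units. Unless $\alpha$ is an integer greater than 2, the threshold is $m^{f(\alpha)+o(1)}$ for an explicit function $f$. It is about $\sqrt\ell$ up to $\ell=m^2$ and grows faster afterward, with an exponent that jumps at $\alpha=3,4,5,\dots$. Consequently, even with the best possible second factor depending only on $k$, $\Delta$, and the layer sizes, the shortest chain for which some RBM makes both factors at most $1/2$ on such data has length $\exp(m^{1+f(\alpha)+o(1)})$.**

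## 1 Fitting Data and Bounding the Bias

Consider an RBM with binary visible units $v_1,\dots,v_m$, binary hidden units $h_1,\dots,h_n$, $n\ge1$, and energy

$$\mathcal E(v,h)=-\sum_{i,j}w_{ij}h_iv_j-\sum_jb_jv_j-\sum_ic_ih_i .$$

Let $p$ be its visible marginal, and let $\Delta$ be the largest difference in energy between two states that differ in one unit. Contrastive divergence (CD-$k$; Hinton, 2002) replaces $p$ in the log-likelihood gradient by the distribution reached after $k$ steps of alternating Gibbs sampling from the empirical distribution $p_e$. The expected error in one partial derivative is called the bias. We write $d_V$ for the total variation distance.

**Theorem 1** (Fischer & Igel, 2011, corollary 1). *For every parameter, the absolute bias of CD-$k$ is at most*

$$d_V(p_e,p)\,\bigl(1-e^{-(m+n)\Delta}\bigr)^k. \tag{1.1}$$

The first factor distinguishes this bound from that of Bengio and Delalleau (2009). Fischer and Igel describe the two factors as antagonistic, because training that reduces the first tends to increase $\Delta$. We ask how much of this antagonism is unavoidable, whatever the training algorithm and the size of the hidden layer.

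Later work has mostly addressed the second factor. Tosh (2016) proves rapid mixing for small weight norms and gives slowly mixing examples. Roussel, Cocco, and Monasson (2021) and Kwon, Qin, Wang, and Wei (2024) analyze mean-field models. Dabelow and Ueda (2022) study the competition between accuracy and sampling efficiency during training.

Less is known about the weights that a good fit requires. The construction of Le Roux and Bengio (2008) uses about one strongly coupled hidden unit per pattern, so that $\Delta$ is at least of order $\ell$ for $\ell$ patterns. Martens, Chattopadhyay, Pitassi, and Zemel (2013) exhibit a distribution with exponentially large support that needs exponentially many hidden units or exponentially large weights. For feedforward networks with one hidden layer, Bubeck, Eldan, Lee, and Mikulincer (2020) find that fitting $\ell$ random labels takes total weight about $\sqrt\ell$. Their networks have adjustable output weights and are constrained only on the data. In an RBM, every hidden unit enters $\log p$ with coefficient one, and all $2^m$ states compete for probability. We show that a square-root law holds for RBMs up to $\ell=m^2$, and we determine what replaces it beyond.

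## 2 Bounding the Energy Change Needed for a Fit

Put $x=2v-\mathbf 1\in\{-1,1\}^m$, $a_{ij}=w_{ij}/2$, $\beta_j=b_j+\sum_ia_{ij}$, and $\gamma_i=c_i+\sum_ja_{ij}$. Then $p(x)\propto e^{F(x)}$, where

$$F(x)=\tfrac12\beta\cdot x+\sum_{i=1}^n\psi(\gamma_i+a_i\cdot x),\qquad \psi(t)=\log\bigl(2\cosh(t/2)\bigr), \tag{2.1}$$

and

$$\Delta=\max\Bigl\{\max_j\Bigl(|\beta_j|+\sum_i|a_{ij}|\Bigr),\ \max_i\Bigl(|\gamma_i|+\sum_j|a_{ij}|\Bigr)\Bigr\}. \tag{2.2}$$

Note that $|\psi'|\le1/2$ and $0\le\psi''\le1/4$. We write $\chi_S(x)=\prod_{j\in S}x_j$ for the monomials on the cube.

Throughout, $m$ is large. Positive constants $c$ and $C$ may change from line to line and may depend on fixed exponents, but not on $m$. An event holds *with high probability* if its failure probability decays faster than every power of $m$.

Define

$$f(\alpha)=\begin{cases}\alpha/2, & 0<\alpha\le2,\\[4pt] \alpha-1-\dfrac{\alpha-2}{2\lfloor\alpha\rfloor+4}, & \alpha>2.\end{cases}$$

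This function is continuous at 2. It jumps from $15/8$ to $19/10$ at 3, from $14/5$ to $17/6$ at 4, and so on. Our main result is the following.

**Theorem 2.** *Fix $\alpha>0$ with $\alpha\notin\{3,4,5,\dots\}$, and fix $\delta,B>0$. Let $p_e$ be the empirical distribution of $\ell=m^{\alpha+o(1)}$ independent uniform patterns $x^1,\dots,x^\ell$. There is $c>0$ such that, with high probability, both statements hold:*

*(a) Every RBM with $\min\{m,n\}\Delta\le m^{1+f(\alpha)-\delta}$ satisfies $d_V(p_e,p)\ge1-m^{-c}$. This includes every RBM with $\Delta\le m^{f(\alpha)-\delta}$.*

*(b) Some RBM with $\Delta\le m^{f(\alpha)+\delta}$ satisfies $d_V(p_e,p)\le m^{-B}$. If $\alpha>2$, it can be chosen with $n\le m^{\alpha+\delta}$.*

For $\alpha>2$ we use the abbreviations

$$r=\lfloor\alpha\rfloor+2,\qquad g=\bigl(m/\sqrt\ell\,\bigr)^{1/r},\qquad\text{so that}\quad \ell g/m=m^{f(\alpha)+o(1)}. \tag{2.3}$$

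Here $g\le m^{-c}$. The number $r$ is the lowest degree at which a polynomial has more coefficients than the data have bits.

Part (b) is proved in section 3. Part (a) rests on a counting argument.

**Lemma 1.** *Let $0<c<1/2$, and let $\mathcal N$ be a set of functions on the cube that does not depend on the data, with $\log|\mathcal N|\le\ell m^{1-2c}$. With high probability, $d_V(p_e,p)\ge1-2m^{-c}$ for every RBM whose $F$ is, up to an additive constant, uniformly within $m/20$ of a member of $\mathcal N$.*

**Proof.** For $\tilde F\in\mathcal N$, let $\tilde p\propto e^{\tilde F}$. The set $\{x:\tilde p(x)>e^{-3m/10}\}$ has uniform probability at most $2^{-m}e^{3m/10}\le e^{-m/3}$. It contains more than $\ell m^{-c}$ of the patterns with probability at most $2^\ell\exp(-\ell m^{1-c}/3)$. With high probability, this happens for no member of $\mathcal N$.

If $F$ is close to $\tilde F$ as assumed, then $p\le e^{m/10}\tilde p$, so $p\le e^{-m/5}$ outside that set. Hence

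$$1-d_V(p_e,p)=\sum_x\min\{p_e(x),p(x)\}\le m^{-c}+\ell e^{-m/5}.\qquad\square$$

We obtain $\mathcal N$ by Maurey's sampling argument, as used for networks by Barron (1993) and for polynomials on the cube by Bruck and Smolensky (1992).

**Proof of theorem 2(a).** Let $A=\sum_{i,j}|a_{ij}|$. By equation 2.2, $A\le\min\{m,n\}\Delta$. After decreasing $\delta$, we may assume that $\delta<\min\{1,\alpha\}$ and

$$A\le m^{1-\delta}\sqrt\ell\quad\text{if }\alpha\le2,\qquad A\le m^{-\delta}\ell g\quad\text{if }\alpha>2.$$

Put $N=\lceil\ell m^{1-\delta}\rceil$. The approximations below have polynomially many real parameters, each polynomially bounded, and are 1-Lipschitz in each of them. Rounding every parameter to $O(\log m)$ bits therefore adds an error of at most one.

*Case $\alpha\le2$.* If $A=0$, then $F$ is affine. Otherwise, draw $N$ independent pairs $(i,j)$ with probabilities $|a_{ij}|/A$. Starting from the zero matrix, add $\operatorname{sign}(a_{ij})A/N$ to entry $(i,j)$ for each draw. Call the result $\hat a$, and define $\hat F$ by equation 2.1 with $\hat a$ in place of $a$.

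For fixed $x$, the variable $\hat a_i\cdot x$ has mean $a_i\cdot x$ and variance at most $\|a_i\|_1A/N$. The bound on $\psi''$ gives $|E\hat F(x)-F(x)|\le A^2/(8N)$. Changing one draw changes $\hat F(x)$ by at most $A/N$. By McDiarmid's inequality, $\hat F(x)$ deviates from its mean by more than $A\sqrt{m/N}$ with probability at most $2e^{-2m}$. Thus some outcome satisfies

$$\|\hat F-F\|_\infty\le A^2/(8N)+A\sqrt{m/N}=o(m).$$

Hidden units that were never drawn contribute a constant. At most $N$ others remain, and we renumber them. Up to a constant, $\hat F$ is then specified by $N$ signed index pairs and at most $N+m+1$ real numbers. This takes $O(N\log m)$ bits, and lemma 1 applies.

*Case $\alpha>2$.* Call hidden unit $i$ heavy if $\|a_i\|_1>g$, and light otherwise. There are at most $A/g\le\ell m^{-\delta}$ heavy units. They have $O(N)$ parameters, all of which we keep.

Since $\psi'(t)=\frac12\tanh(t/2)$ is bounded and analytic on the strip $|\operatorname{Im}t|\le2$, Cauchy's estimate gives $|\psi^{(s)}(\gamma)|/s!\le C2^{-s}$ for all real $\gamma$ and $s\ge1$. Moreover, $(a_i\cdot x)^s$ is a combination of monomials of degree at most $s$ whose absolute coefficients sum to at most $\|a_i\|_1^s$. Expand every light unit around $\gamma_i$, put $J=r+\lceil\log_2\ell\rceil$, and collect the terms by their order $s$.

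- The orders $s>J$ contribute at most $CA2^{-J}=O(1)$, and we discard them.
- The orders $1\le s<r$, together with $\frac12\beta\cdot x$, form a polynomial with $O(m^{r-1})$ polynomially bounded coefficients. We keep it.
- The orders $r\le s\le J$ form a polynomial $R$ of degree at most $J$. The sum $A_R$ of its absolute coefficients satisfies $A_R\le Cg^{r-1}A\le Cm^{1-\delta}\sqrt\ell$.

If $R\ne0$, draw $N$ of its monomials independently with probabilities proportional to their absolute coefficients. Add them with their signs and with weight $A_R/N$. By Hoeffding's inequality and a union bound over $x$, some outcome approximates $R$ uniformly within $2A_R\sqrt{m/N}=o(m)$. Naming one monomial takes $O(\log^2m)$ bits.

The whole description has $O((N+m^{r-1})\log^2m)$ bits. Since $\alpha$ is not an integer, $r-1<\alpha+1$, and lemma 1 applies again. $\square$

We can now say how far equation 1.1 can be improved within its own form. Let $\rho_k(m,n,\Delta)$ be the smallest number such that the absolute bias is at most $d_V(\mu,p)\,\rho_k(m,n,\Delta)$ for all RBMs with these values of $m$, $n$, and $\Delta$, all parameters, and all starting distributions $\mu$.

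**Corollary 1.** *Under the assumptions of theorem 2, let $k^*$ be the least $k$ for which some RBM satisfies both $d_V(p_e,p)\le1/2$ and $\rho_k(m,n,\Delta)\le1/2$. With high probability,*

$$m^{1+f(\alpha)-\delta}\le\log k^*\le m^{1+f(\alpha)+\delta}.$$

*If $\alpha>2$ and $\rho_k$ is replaced by the second factor in equation 1.1, the same holds with $\alpha+f(\alpha)$ in place of $1+f(\alpha)$.*

**Proof.** Put $s=\min\{m,n\}$. Two standard arguments give

$$1-2e^{-\Delta/2}-4k\,2^se^{-s\Delta/8}\ \le\ \rho_k(m,n,\Delta)\ \le\ (1-e^{-s\Delta})^k. \tag{2.4}$$

For the upper bound, each unit takes each value with conditional probability at least $e^{-\Delta}/2$. The update of the smaller layer therefore contracts $d_V$ by the factor $1-e^{-s\Delta}$. The bias is a difference of expectations of a function with values in $[0,1]$, so it is at most the remaining distance.

For the lower bound, take the bipartite Curie–Weiss model with $a_{ij}=\Delta/s$ for $i,j\le s$ and all other $a_{ij}$, $\beta_j$, and $\gamma_i$ zero. Suppose that at least three quarters of the coupled units in one layer are on. Each coupled unit in the other layer is then switched off with probability at most $e^{-\Delta/2}$. More than a quarter of them are switched off with probability at most $2^se^{-s\Delta/8}$. Hence the chain started from $v=\mathbf 1$ satisfies

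$$Ev_1^{(k)}\ge1-e^{-\Delta/2}-2k\,2^se^{-s\Delta/8}.$$

The symmetric statement holds from $v=\mathbf 0$. Let $\mu$ arise from $p$ by moving a small mass from $\mathbf 0$ to $\mathbf 1$. The bias for $b_1$ then gives the lower bound in equation 2.4.

Apply theorem 2 with a sufficiently small $\delta'$ in place of $\delta$. By part (a), $d_V(p_e,p)\le1/2$ forces $s\Delta>m^{1+f(\alpha)-\delta'}$, and in particular $\Delta\to\infty$. Then $\rho_k\le1/2$ requires $k\ge e^{s\Delta/16}/9$. Conversely, $k=\lceil e^{m\Delta}\rceil$ suffices for the RBM of part (b).

For the last claim, round all parameters of the RBMs with $n\le m^{\alpha-\delta'}$ and $\Delta\le m^{\alpha+f(\alpha)}$. Lemma 1 shows that none of them has $d_V(p_e,p)\le1/2$. Together with part (a), this shows that such a fit forces $(m+n)\Delta\ge m^{\alpha+f(\alpha)-2\delta'}$. Part (b) provides a fit with $(m+n)\Delta\le2m^{\alpha+f(\alpha)+2\delta'}$. $\square$

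## 3 Attaining the Bound

We first store the patterns in a sparse polynomial of degree $r$ and then realize this polynomial with weakly coupled hidden units. The polynomial is a variant of the higher-order Hebb rule (Baldi & Venkatesh, 1987; Newman, 1988). For a small variation distance, the patterns must be global maxima of nearly equal height. We arrange this by interpolation and control the result with random signs, as in compressed sensing (Candès & Romberg, 2007).

We use three known results.

**(F1)** Let $P$ be a polynomial of degree at most $d$ in independent uniform signs, with coefficients in a normed space. Then $\Pr(\|P\|>tE\|P\|)\le C_d\exp(-c_dt^{2/d})$ for $t>0$ (Borell, 1979; see de la Peña & Giné, 1999, section 3.2).

**(F2)** An $M\times s$ matrix of independent uniform signs has operator norm at most $\sqrt M+C\sqrt s+t$, except with probability $2e^{-ct^2}$ (Vershynin, 2012, theorem 5.39).

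**(F3)** Let $\phi_1,\dots,\phi_\ell\in\mathbb R^M$, $M\ge\ell$, be independent, with $E\phi_b\phi_b^{\mathsf T}=I$ and $\|\phi_b\|_2^2=M$. The matrix with entries $K_{ab}=\phi_a\cdot\phi_b/M$ satisfies

$$E\|K-I\|\le C\Bigl(\log\ell\cdot E\max_a\sum_{b\ne a}K_{ab}^2\Bigr)^{1/2}$$

(Vershynin, 2012, theorem 5.62).

Split the coordinates into two halves, $x=(x',x'')$, and append a constant coordinate $x_0=1$ to the second half.

**Lemma 2.** *Let $\alpha>2$ be a noninteger, fix $0<\eta<(r-1-\alpha)/6$, and put $D=\ell m^{6\eta}$. There is a family $\mathcal S$ of at most $2D$ subsets of the second half, each of size $r-1$ and with no coordinate in more than $CD/m$ of them, such that the following holds with high probability. Some polynomial*

$$H(x)=\sum_{S\in\mathcal S}\chi_S(x'')\,(u_S\cdot x'),\qquad\|u_S\|_\infty\le\ell^{-1/2},$$

*takes the same value $H^*$ at all patterns and satisfies*

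$$\sum_{x\notin\{x^1,\dots,x^\ell\}}e^{H(x)-H^*}\le\exp(-m^{\eta/2}). \tag{3.1}$$

**Proof.** Allow $x_0$ to take both signs for now. Polynomials of the stated form are invariant under the reflection $(x',x'')\mapsto((-1)^{r-1}x',-x'')$. Reflect each pattern independently with probability $1/2$. The patterns are then independent and uniform on $\{-1,1\}^{m+1}$. Let $d(x)$ be the Hamming distance from $x$ to the set of patterns and their reflections, and put $d_0=m/\log^5m$. Products of vectors written with $\circ$ are coordinatewise.

*Step 1: The family $\mathcal S$.* Keep each $(r-1)$-subset of the second half independently, with the probability that makes the expected number $D$. This is possible because $\alpha+6\eta<r-1$. Put $\kappa(y)=|\mathcal S|^{-1}\sum_{S\in\mathcal S}\chi_S(y)$, and let $\bar y$ be the mean of the entries of $y$. With high probability:

1. $D/2\le|\mathcal S|\le2D$, and every coordinate lies in at most $CD/m$ sets.
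2. $|\kappa(y)-\bar y^{\,r-1}|\le\epsilon_0:=Cm^{-1/2-3\eta}$ for all $y$.
3. $0\le\kappa(y)\le1-cd/m$ whenever $y$ has $d\le d_0$ negative entries.

Property 1 follows from Chernoff's bound. For property 2, the average of $\chi_S(y)$ over all $(r-1)$-subsets is $\bar y^{\,r-1}+O(1/m)$. Bernstein's inequality and a union bound show that $\kappa$ is uniformly within $C\sqrt{m/D}$ of this average. Now use $D\ge m^{2+6\eta}$ and $\eta<1/6$.

For property 3, the expected number of kept sets containing exactly one of $d$ given coordinates is at least $cDd/m$. The actual number is below half its expectation with probability at most $e^{-cDd/m}$, which allows a union bound. Nonnegativity follows from property 2. Fix a family with all three properties.

*Step 2: Interpolation.* Let $q'_b(x)$ and $q''_b(x)$ be the means of $x^b\circ x$ over the first and the second half. Let $\mathcal M$ consist of the sets $S\cup\{j\}$ with $S\in\mathcal S$ and $j$ in the first half, so that $|\mathcal M|$ has order $mD$. Define

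$$K_b(x)=\frac1{|\mathcal M|}\sum_{e\in\mathcal M}\chi_e(x^b)\chi_e(x)=q_b'(x)\,\kappa\bigl((x^b\circ x)''\bigr),$$

and put

$$\tau=\frac{m^\eta}{\sqrt{mD}},\qquad\text{so that}\quad\sqrt\ell\,\tau=m^{-1/2-2\eta}.$$

Distinct monomials are orthonormal. Thus $EK_b(x)^2=1/|\mathcal M|$ for fixed $x$, and (F1) gives

$$\Pr(|K_b(x)|>\tau)\le e^{-m^c}. \tag{3.2}$$

The matrix $K_{ab}=K_b(x^a)$ has unit diagonal, and with high probability its other entries are at most $\tau$ in absolute value. By (F3), $E\|K-I\|\le m^{-1/3}$. By (F1), $\|K-I\|\le1/2$ with high probability. On this event, set

$$z=K^{-1}\mathbf 1,\qquad G(x)=\sum_bz_bK_b(x).$$

Then $G=1$ at every pattern.

*Step 3: Random signs.* Write the first half of $x^b$ as a uniform vector times an independent uniform sign $\sigma_b$, and condition on everything except $\sigma$. With $\Sigma=\operatorname{diag}(\sigma)$, we have $K=\Sigma K^\circ\Sigma$ for a fixed matrix $K^\circ$. In particular, $\|K-I\|$ does not depend on $\sigma$, and $z=\Sigma(K^\circ)^{-1}\sigma$.

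Call a vector $t$ *admissible* if $t=\pm\Sigma t^\circ$ with $t^\circ$ fixed. The overall sign may depend on $\sigma$. Then $|z\cdot t|=|\sigma\cdot(K^\circ)^{-1}t^\circ|$, and Hoeffding's inequality gives

$$\Pr(|z\cdot t|>\lambda\|t\|_2)\le2e^{-\lambda^2/8}. \tag{3.3}$$

An admissible vector remains admissible if all entries exceeding a given absolute value are set to zero.

Apply equation 3.3 with $\lambda=m^\eta$ to the rows of $K-I$ and to the vectors $(\chi_e(x^b))_b$. Since $(K-I)z=\mathbf 1-z$, with high probability,

$$\|z-\mathbf 1\|_\infty\le m^{-1/2},\qquad\Bigl|\sum_bz_b\chi_e(x^b)\Bigr|\le m^\eta\sqrt\ell\quad\text{for all }e\in\mathcal M. \tag{3.4}$$

We need two further events of high probability. First, $|q'_b(x^a)|$ and $|q''_b(x^a)|$ are at most $(\log m)/\sqrt m$ for all $a\ne b$. Second, let $M$ be the size of either half, and let $X_U$ be the matrix whose rows are that half of the patterns $x^b$, $b\in U$. By (F2) with $t=\sqrt{|U|}\log m$ and a union bound,

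$$\|X_U\|\le\sqrt M+C\sqrt{|U|}\log m\quad\text{for all }U\subseteq\{1,\dots,\ell\}. \tag{3.5}$$

We write $q'_U(x)$ for the vector $(q'_b(x))_{b\in U}$, and similarly $q''_U(x)$.

*Step 4: States near a pattern.* Let $x$ arise from $x^a$ by flipping a fixed set $T$ of $d$ coordinates, $1\le d\le d_0$. Put $t_b=K_b(x)-K_b(x^a)$, so that $G(x)-1=\sum_bz_bt_b$. Property 3 gives $t_a\le-cd/m$.

For $b\ne a$, the variables $t_b$ are polynomials of degree $r$ in the independent uniform vectors $x^a\circ x^b$. At most $CdD$ sets in $\mathcal M$ meet $T$, so $Et_b^2\le Cd/(m^2D)$. Let $U$ contain those $b\ne a$ with $|t_b|>\tau\sqrt{d/m}$. By (F1),

$$\Pr(|U|\ge d)\le\bigl(\ell e^{-m^c}\bigr)^d.$$

The entries $t_b$ with $b\notin U\cup\{a\}$, padded with zeros, form an admissible vector. Apply equation 3.3 to it with $\lambda=m^\eta\sqrt d$. There are at most $\ell(m+1)^d$ choices of $(a,T)$ for each $d$. Hence, with high probability, all choices satisfy

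$$|U|<d,\qquad\Bigl|\sum_{b\notin U\cup\{a\}}z_bt_b\Bigr|\le m^{-\eta}\,\frac dm .$$

It remains to bound the terms in $U$. Since $\|x-x^a\|_2=2\sqrt d$, equation 3.5 and the bound on the overlaps between patterns show that $\|q'_U(x)\|_2$ and $\|q''_U(x)\|_2$ are at most $\omega:=C\sqrt{d/m}\,\log m\le1$. Using property 2 and $r\ge4$, we obtain

$$\sum_{b\in U}|t_b|\le d\tau+\sum_{b\in U}|q'_b(x)|\bigl(|q''_b(x)|^{r-1}+\epsilon_0\bigr)\le d\tau+\omega^4+\epsilon_0\sqrt d\,\omega=o(d/m),$$

uniformly for $d\le d_0$. By equation 3.4 and the reflection symmetry, $G(x)\le1-c\,d(x)/m$ whenever $d(x)\le d_0$.

*Step 5: All other states.* For fixed $x$, now let $U=\{b:|K_b(x)|>\tau\}$. By equation 3.2, $\Pr(|U|\ge s)\le(\ell e^{-m^c})^s$. For a small $c'>0$ and $s=\lceil m^{1-c'}\rceil$, this allows a union bound over all $x$. So does equation 3.3 with $\lambda=m^{1/2+\eta}$. Thus, with high probability, every $x$ satisfies

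$$|U|\le m^{1-c'},\qquad\Bigl|\sum_{b\notin U}z_bK_b(x)\Bigr|\le m^{-\eta}.$$

By equation 3.5, $\|q'_U(x)\|_2^2$ and $\|q''_U(x)\|_2^2$ are at most $1+m^{-c}$.

Suppose that $d(x)>d_0$. Then $q'_b(x)\,q''_b(x)^{r-3}\le1-\log^{-5}m$ for every $b$. Otherwise, both overlaps would exceed $1-\log^{-5}m$ in absolute value, with signs that place $x$ within distance $d_0$ of $x^b$ or its reflection. All $z_b$ are positive, so property 2 gives

$$\sum_{b\in U}z_bK_b(x)\le(1+m^{-1/2})\Bigl[(1-\log^{-5}m)\|q''_U(x)\|_2^2+\epsilon_0\sqrt m\,\|q'_U(x)\|_2\Bigr].$$

Therefore $G(x)\le1-\frac12\log^{-5}m$.

*Step 6: Scaling.* Steps 4 and 5 show that $G(x)\le1-d(x)/(m\log^6m)$ everywhere. Put $H=m^{1+\eta}G$ and restrict to $x_0=1$, where $d(x)=0$ holds exactly at the original patterns. By equation 3.4, the coefficients of $H$ are at most $Cm^{2\eta}\sqrt\ell/D\le\ell^{-1/2}$ in absolute value. The sum in equation 3.1 is at most

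$$2\ell\sum_{d\ge1}(m+1)^d\exp(-d\,m^\eta/\log^6m)\le\exp(-m^{\eta/2}).\qquad\square$$

Each term of $H$ is a monomial times a linear form. That one hidden unit can control such a group of coefficients was observed by Montúfar and Rauh (2017). Products can also be formed from smooth units with small inputs if the output weights are adjustable (Lin, Tegmark, & Rolnick, 2017). The next lemma achieves this with all output weights equal to one, at the price of a quadratic term.

**Lemma 3.** *Let $J\ge3$, and let $P$ be a linear combination of $t^3,\dots,t^J$. There are finitely many real numbers $\gamma_i$, repetitions allowed, and a polynomial $Q$ of degree at most two such that*

$$\sum_i\psi(\gamma_i+t)=Q(t)+P(t)+O(|t|^{J+1})\quad\text{as }t\to0.$$

**Proof.** Let $\Gamma(\gamma)=(\psi^{(3)}(\gamma),\dots,\psi^{(J)}(\gamma))$. We show that every $y\in\mathbb R^{J-2}$ is a finite sum of points on this curve.

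The derivatives of $\psi$ have poles of distinct orders at $\mathrm i\pi$ and are therefore linearly independent. Hence there are $J-2$ points at which the vectors $\Gamma'$ are linearly independent. By the inverse function theorem, the finite sums contain a ball with some center $y_0$ and radius $\varrho>0$. They then contain the ball with center $Ly_0$ and radius $L\varrho$ for every positive integer $L$.

Next, $\int_{\mathbb R}\Gamma(\gamma)\,d\gamma=0$, because $\psi''$ and its derivatives vanish at infinity. A linear functional that is nonnegative on the curve must therefore vanish on it, and so must be zero. Thus the curve generates $\mathbb R^{J-2}$ as a convex cone, and a fixed finite set of its points already does so.

Write $y-Ly_0$ as a nonnegative combination of these points, and round the coefficients down to integers. The remainder is bounded independently of $L$. For large $L$, its sum with $Ly_0$ lies in the ball found above. $\square$

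**Proof of theorem 2(b).** *Case $\alpha>2$.* Take $H$ from lemma 2 with $6\eta<\delta$. Write its term for $S$ as a product $t_1\cdots t_r$, where $t_1,\dots,t_{r-1}$ are the forms $gx_j$, $j\in S$, and $t_r=g^{1-r}u_S\cdot x'$. The coefficients of $t_r$ are at most $g^{1-r}\ell^{-1/2}=g/m$ in absolute value. We use the polarization identity

$$t_1\cdots t_r=\frac1{2^rr!}\sum_{\varepsilon\in\{-1,1\}^r}\varepsilon_1\cdots\varepsilon_r\,(\varepsilon_1t_1+\dots+\varepsilon_rt_r)^r.$$

Realize each summand by lemma 3, with $P(t)=\pm t^r/(2^rr!)$ and a large fixed $J$. This takes $O(1)$ hidden units per set $S$, with bounded offsets and with $\|a_i\|_1\le rg$. The contributions of all these units to $F$ add up to

$$H(x)+\tilde Q(x)+O(Dg^{J+1}),$$

where $\tilde Q$ has degree at most two. Since $g\le m^{-c}$, the choice of $J$ makes the error smaller than any prescribed power of $1/m$.

A coordinate in the first half has $O(D)$ weights of size at most $g/m$. A coordinate in the second half has $O(D/m)$ weights of size $g$. In both cases, $\sum_i|a_{ij}|=O(Dg/m)$. Since $rg\le1$, the absolute coefficients of the monomials of $\tilde Q$ that contain $x_j$ also sum to $O(Dg/m)$.

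Cancel the linear part of $\tilde Q$ with $\beta$. To cancel a term $\lambda x_jx_{j'}$, add one hidden unit and use

$$\psi\bigl(a(x_j\pm x_{j'})\bigr)=\text{const}\pm\tfrac12(\log\cosh a)\,x_jx_{j'}.$$

The required weight satisfies $0\le a\le2|\lambda|+\log2$. By equations 2.2 and 2.3, and because $f(\alpha)>1$, the resulting RBM has

$$\Delta=O(Dg/m+m)\le m^{f(\alpha)+\delta},\qquad n=O(D+m^2)\le m^{\alpha+\delta}.$$

Up to a constant, its $F$ is uniformly within $m^{-B-1}$ of $H$. The patterns are distinct with high probability, so equation 3.1 gives $d_V(p_e,p)\le m^{-B}$.

*Case $\alpha\le2$.* Choose $\alpha_1\in(2,3)$ and put $m_1=\lceil\ell^{1/\alpha_1}\rceil<m$. Cover the coordinates by intervals of length $m_1$ such that consecutive intervals share at least $\lfloor m_1/2\rfloor$ coordinates and no coordinate lies in more than four intervals. Since $m$ is polynomial in $m_1$, with high probability the preceding construction succeeds on every interval, and the patterns have distinct restrictions to every overlap of consecutive intervals.

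Add the functions $F$ of these RBMs. The resulting RBM has $\Delta\le4m_1^{f(\alpha_1)+\delta_1}$, where $\delta_1>0$ is arbitrary. As $f(\alpha_1)/\alpha_1\to1/2$ for $\alpha_1\downarrow2$, this is at most $m^{\alpha/2+\delta}$ for suitable $\alpha_1$ and $\delta_1$. For large $J$, its $F$ is, up to a constant, uniformly within $m^{-B-1}$ of $\sum_W(H_W-H_W^*)$, where $H_W$ is the polynomial for the interval $W$.

Give each $x$ the weight $\exp\sum_W(H_W(x)-H_W^*)$. Call $W$ bad for $x$ if $x$ agrees with no pattern on $W$. Along a run of consecutive intervals that are not bad, $x$ agrees with a single pattern, because the overlaps identify it. The states without bad intervals are therefore exactly the patterns, and each has weight one.

A given set of $s\ge1$ bad intervals leaves at most $s+1$ such runs. By equation 3.1, the corresponding states have total weight at most $\ell^{s+1}\zeta^s$, where $\zeta=\exp(-m_1^{\eta/2})$. All states other than the patterns thus have total weight at most $\ell((1+\ell\zeta)^m-1)$, which decays faster than every power of $m$. Hence $d_V(p_e,p)\le m^{-B}$. $\square$

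## 4 Discussion and Conclusion

For polynomially many uniformly random patterns, we determined the exponent of the smallest $\Delta$ that permits a fit, except at the jump points. Below the threshold, the first factor of the Fischer–Igel bound is $1-o(1)$ for all RBMs simultaneously. Above it, that factor can be made smaller than any fixed power of $1/m$. The antagonism between the two factors is therefore a property of the model class, which neither additional hidden units nor a different training method can remove.

The proofs also explain the shape of $f$. Beyond $m^2$ patterns, the cheapest representation uses about $\ell$ hidden units whose inputs vary only slightly. Such a unit produces interactions of order $r$ only with strength $g^r$. Each time $\alpha$ passes an integer, the previous order no longer has enough coefficients, and the weights must increase by a power of $m$.

Corollary 1 delimits what a better analysis of the sampler in terms of $m$, $n$, and $\Delta$ can achieve. For noninteger $\alpha>2$, it can divide the logarithm of the required chain length by $m^{\alpha-1+o(1)}$, and by no more. This is a statement about bounds of the form of equation 1.1. The actual bias of a particular RBM may be much smaller, and showing this requires other information about the model or a weaker distance than $d_V$.

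Our results are asymptotic, and structured data may admit much smaller weights. We also leave open how the threshold crosses the jumps when $\ell=m^{\alpha+o(1)}$ with $\alpha\in\{3,4,5,\dots\}$.
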